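# Feasibility in Nonnegative Orthogonal Feature Selection: A Quadratic Threshold for Spurious Minima and Convergence from Random Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for clustering and unsupervised feature selection encode the labels of $n$ samples in $c$ classes by a nonnegative matrix with orthonormal columns. Penalty and augmented Lagrangian methods treat these two constraints separately, so they return a labeling only if the constraint violation tends to zero. We determine, up to a constant factor, the sample size above which the violation cannot trap them. The squared distance to the nonnegative orthant has no spurious local minimizer on the Stiefel manifold when $n\ge c^2$, while Steiner systems produce spurious minimizers up to $n=(1/12-o(1))c^2$. We apply this to the augmented Lagrangian method of Li, Sun and Zhang. Below the threshold, all of its limit points can be infeasible. For $n\ge c^2$, one arbitrarily small random trial step per iteration makes all limit points feasible almost surely, from every start. The unmodified method, with a random start and a large initial penalty, attains feasibility with probability at least $1-2\exp(-n/c^K)$ for an absolute constant $K$. Feasible limit points that label every sample are Karush–Kuhn–Tucker points.

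## 1 Introduction

When class labels are unavailable, a common way to select features is to learn pseudo labels by spectral clustering and regress them on the data with sparse coefficients (Cai et al., 2010; Li et al., 2012). Li, Sun and Zhang (2024) couple the two tasks in the model

$$
\min_{W,Y}\ \operatorname{Tr}(Y^\top LY)+\alpha\|Y-X^\top W\|_{2,1}+\beta\|W\|_{2,1}+\gamma\|W\|_F^2\quad\text{s.t.}\quad Y^\top Y=I_c,\ Y\ge0. \tag{1}
$$

Here $X\in\mathbb R^{d\times n}$ holds the samples, $L\succeq0$ is a graph Laplacian, $\alpha,\beta,\gamma>0$, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. The constraints force each row of $Y$ to have at most one nonzero entry, which is what makes $Y$ a labeling.

Each constraint is easy to handle alone. Many algorithms therefore keep an orthonormal variable and penalize its negative part quadratically, directly or through a splitting. Examples occur in quadratic assignment (Wen and Yin, 2013), orthogonal nonnegative matrix factorization (Pompili et al., 2014) and $k$-means (Carson et al., 2017). General theory says only that the limit points of an augmented Lagrangian method (ALM) are stationary for the constraint violation (Andreani et al., 2008). Feasibility can be enforced by restarting from a known feasible point (Lu and Zhang, 2012), but a restart discards the current iterate.

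For the nonnegative orthogonal constraint itself, Jiang et al. (2023), Qian et al. (2024) and Chen et al. (2022) prove error bounds and exactness of penalties. Wang et al. (2025) give a method with feasible iterates. As far as we know, these results do not decide whether the violation has infeasible local minimizers. The convergence theory of nonconvex averaged projections is local (Lewis et al., 2009), and in low-rank matrix recovery nonnegativity is known to create spurious minimizers (Zhang, 2025).

Li, Sun and Zhang (2024, Section 5) make a much stronger assertion. Their ALM solves its subproblems by proximal alternating minimization (PAM), as in Chen et al. (2016). They state that every limit point, from any initialization, is a Karush–Kuhn–Tucker (KKT) point and hence feasible. The proof treats the subgradients of a convex function as bounded. That function contains the indicator of a box, whose subdifferential is unbounded on the boundary. (We refer throughout to the arXiv version of March 2024, and have not checked the hypotheses of the longer journal version.) We show that the assertion is false as stated, but that its feasibility part holds in two precise senses when there are enough samples.

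Our contributions are the following.

- **A quadratic threshold.** For $n\ge c^2$, every infeasible stationary point of the violation has a direction of strictly negative curvature. Spurious local minimizers exist up to $n=(1/12-o(1))c^2$ (Theorem 4).
- **Arbitrary starts.** For $n\ge c^2$, the ALM with a random trial step of any fixed radius attains feasibility almost surely. For infinitely many $c$ and $n=c(c-1)/12$, it can fail from an open set of starts on every data set (Theorem 10).
- **Random starts.** The unmodified ALM with a large initial penalty attains feasibility from all but a fraction $2\exp(-n/c^K)$ of orthonormal starts (Theorem 11).

Section 2 fixes notation. Section 3 studies the violation. Section 4 describes the algorithm, Section 5 analyzes its convergence, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge c\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th column of $Y$ is $Y_j$, the unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. Inequalities written with $\ge$ are entrywise, and $Y^\pm=\max(\pm Y,0)$.

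Let $\mathrm{St}=\{Y\in\mathbb R^{n\times c}:Y^\top Y=I\}$. A matrix $\Delta$ is *tangent* at $Y$ if $Y^\top\Delta$ is skew-symmetric. The normal space is $N_{\mathrm{St}}(Y)=\{YS:S=S^\top\}$, and the normal component of $D$ is $\frac12Y(Y^\top D+D^\top Y)$.

If $A$ has full column rank, its unique nearest point in $\mathrm{St}$ is $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$. If all singular values of $A$ and $A'$ are at least $\sigma>0$, then

$$
\|\operatorname{pol}(A)-\operatorname{pol}(A')\|\le\|A-A'\|/\sigma. \tag{2}
$$

Indeed, for polar decompositions $A=US$ and $A'=U'S'$,
$$\langle U-U',A-A'\rangle=\tfrac12\operatorname{Tr}\big((U-U')^\top(U-U')(S+S')\big)\ge\sigma\|U-U'\|^2 .$$

**Definition 1.** The *violation* of $Y\in\mathrm{St}$ is $\psi(Y)=\|Y^-\|^2$. The point $Y$ is *stationary* if $-Y^-=Y\Lambda$ for a symmetric matrix $\Lambda$, called its multiplier. A local minimizer of $\psi$ on $\mathrm{St}$ is *spurious* if $\psi>0$ there.

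The function $\psi$ is continuously differentiable with gradient $-2Y^-$, so local minimizers are stationary.

**Remark 2.** At a stationary point put $P=Y^+=Y(I-\Lambda)$ and $Q=Y^-=-Y\Lambda$. Then
$$
Q^\top Q=\Lambda^2,\qquad P^\top P=(I-\Lambda)^2,\qquad B:=P^\top Q=\Lambda^2-\Lambda .
$$
Thus $B$ is symmetric, entrywise nonnegative, and zero on the diagonal. In particular,
$$
q_j:=\|Q_j\|^2=\|\Lambda e_j\|^2=\Lambda_{jj},\qquad \|P_j\|^2=1-q_j,\qquad \psi(Y)=\sum_jq_j=\|\Lambda\|^2 .
$$

**Lemma 3.** *Let $Y$ be stationary and define*
$$
H_Y(\Delta)=\sum_{Y_{ij}<0}\Delta_{ij}^2+\sum_{Y_{ij}=0}(\Delta_{ij}^-)^2-\operatorname{Tr}(\Delta\Lambda\Delta^\top).
$$
*If $Y+\Delta\in\mathrm{St}$ and $\Delta$ is small enough, then $\psi(Y+\Delta)=\psi(Y)+H_Y(\Delta)$. Hence $H_Y\ge0$ on the tangent space at a local minimizer. If $H_Y>0$ on nonzero tangent matrices, then $Y$ is a strict local minimizer.*

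**Proof.** Nonzero entries keep their signs, so
$$\psi(Y+\Delta)-\psi(Y)=2\langle Y\Lambda,\Delta\rangle+\sum_{Y_{ij}<0}\Delta_{ij}^2+\sum_{Y_{ij}=0}(\Delta_{ij}^-)^2.$$
Since $Y^\top\Delta+\Delta^\top Y=-\Delta^\top\Delta$, the first term equals $-\operatorname{Tr}(\Delta\Lambda\Delta^\top)$. The other claims follow because $H_Y$ is continuous and positively homogeneous of degree two. ∎

## 3 The Landscape of the Constraint Violation

Our first main result locates the sample size at which spurious minimizers disappear.

**Theorem 4.**

*(a) If $n\ge c^2$, then every stationary point $Y$ with $\psi(Y)>0$ has a tangent direction $\Delta$ with $H_Y(\Delta)<0$. In particular, there is no spurious local minimizer.*

*(b) If $c\ge13$, $c\equiv1$ or $4\pmod{12}$ and $n=c(c-1)/12$, there is a strict spurious local minimizer.*

*(c) If $c>157$ and $c+244\le n\le(c-157)^2/12$, there is a spurious local minimizer.*

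The proof uses two lemmas. The first gives a lower bound on the violation at infeasible stationary points that depends on neither $n$ nor $c$.

**Lemma 5.** *If $Y$ is stationary and $Y^-\ne0$, then $\|Y^-\|>\sqrt2-1$.*

**Proof.** Let $t=\|Y^-\|=\|\Lambda\|$. We may assume $t<1$, so $I-\Lambda\succ0$. Then
$$
Q=-P(I-\Lambda)^{-1}\Lambda=P(B-C),\qquad C:=\Lambda^2(2I-\Lambda)(I-\Lambda)^{-1}\succeq0 .
$$
Write $C$ as the Gram matrix of vectors $u_1,\dots,u_c$ and put $s_j=\|u_j\|$. The vector $s$ is nonzero, and $s_j>0$ implies $q_j>0$.

Let $p^\top$ be a row of $P$. The matrices $P$ and $Q$ have disjoint supports, so $p_j(Bp)_j=p_j(Cp)_j$ for all $j$. Fix an index $m$. The properties of $B$ in Remark 2 give
$$
p_m(Bp)_m=\sum_{j\ne m}p_jB_{jm}p_m\le\sum_{j\ne m}p_j(Bp)_j .
$$
Therefore $p_m(Cp)_m\le\sum_{j\ne m}p_j(Cp)_j$. With $x=p_mu_m$ and $z=\sum_{j\ne m}p_ju_j$, this reads $\langle x,x+z\rangle\le\langle z,x+z\rangle$, that is, $\|x\|\le\|z\|$. The triangle inequality now yields $2p_ms_m\le p^\top s$.

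Multiply by $p_ms_m$, and sum over $m$ and over all rows:
$$
2\sum_j(1-q_j)s_j^2\le\|Ps\|^2=\|(I-\Lambda)s\|^2. \tag{3}
$$
Let $D=\operatorname{diag}(q_1,\dots,q_c)$ and $w=(I-D)^{1/2}s$. Then
$$
(I-\Lambda)s=(I-D)^{1/2}w-(\Lambda-D)(I-D)^{-1/2}w .
$$
The first term has norm strictly below $\|w\|$. Column $j$ of $\Lambda-D$ has squared norm $q_j-q_j^2$, so $\|(\Lambda-D)(I-D)^{-1/2}\|=t$. Hence (3) gives $\sqrt2\|w\|<(1+t)\|w\|$. ∎

The second lemma builds stationary points from designs. In the square case, two-valued orthogonal matrices of this kind were used by Banica et al. (2012) to find local maximizers of the entrywise $\ell_1$ norm.

A Steiner system $S(2,\ell,v)$ is a family of $\ell$-element subsets of a $v$-element set, called blocks, such that each pair of points lies in exactly one block. Each point lies in $a=(v-1)/(\ell-1)$ blocks, and there are $b=va/\ell$ blocks. We use $\ell=2$ with $v\ge3$, and $\ell=4$ with $v\ge13$. In the latter case the system exists whenever $v\equiv1$ or $4\pmod{12}$ (Hanani, 1961). In both cases $a\ge\ell$ and $a^2-b=a(a-1)/\ell>0$.

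**Lemma 6.** *Let $A\in\{0,1\}^{b\times v}$ be the incidence matrix of such a system, and put*
$$
s=\frac1{a+\sqrt{a^2-b}},\qquad Y=\frac{A-s\mathbf 1\mathbf 1^\top}{\sqrt{a-1}} .
$$
*Then $Y^\top Y=I$, $Y\mathbf 1=\sqrt{\ell/a}\,\mathbf 1$, and $Y$ is stationary with $\Lambda\preceq sI$. If $\ell=4$, every nonzero tangent $\Delta$ satisfies*
$$
H_Y(\Delta)\ge\Big(\frac1{a-1}-s\Big)\|\Delta\|^2>0 .
$$

**Proof.** We have $A^\top A=(a-1)I+\mathbf 1\mathbf 1^\top$ and $bs^2-2as+1=0$, which give $Y^\top Y=I$. The row sums of $Y$ are equal, and they are positive because $sv<v/a\le\ell$. Their value follows from $\|Y\mathbf 1\|^2=v$. Moreover,
$$
-Y^-=\frac{s(A-\mathbf 1\mathbf 1^\top)}{\sqrt{a-1}}=Y\Big(sI-s(1-s)\sqrt{\tfrac{a}{\ell(a-1)}}\,\mathbf 1\mathbf 1^\top\Big),
$$
which proves stationarity and $\Lambda\preceq sI$.

Now let $\ell=4$. Take $D$ supported on the ones of $A$, and put $x=D\mathbf 1$, $y=D^\top\mathbf 1$ and $M=A^\top D+D^\top A$. Then $M_{jj}=2y_j$. For $j\ne l$ we have $M_{jl}=D_{ij}+D_{il}$, where $i$ is the block containing $j$ and $l$. Hence
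$$
\|M\|^2=4\|D\|^2+2\|x\|^2+4\|y\|^2,\qquad M\mathbf 1=A^\top x+4y .
$$
Using $\|Ay\|^2=(a-1)\|y\|^2+(\mathbf 1^\top y)^2$ and $s<1/4$, we obtain
$$
\begin{aligned}
(a-1)\|Y^\top D+D^\top Y\|^2&=\|M-s(\mathbf 1y^\top+y\mathbf 1^\top)\|^2\\
&=4\|D\|^2+2\|x-sAy\|^2+\big(4-16s+2s^2(v-a+1)\big)\|y\|^2\\
&\ge4\|D\|^2 .
\end{aligned}
$$
So the tangent component of $D$ has squared norm at most $(1-\frac1{a-1})\|D\|^2$.

Given a tangent $\Delta$, let $D$ be its restriction to the ones of $A$. Then
$$\|D\|^2=\langle D,\Delta\rangle\le\big(1-\tfrac1{a-1}\big)^{1/2}\|D\|\|\Delta\|,$$
so $\|\Delta-D\|^2\ge\|\Delta\|^2/(a-1)$. Finally, $H_Y(\Delta)\ge\|\Delta-D\|^2-s\|\Delta\|^2$ and $s<1/a$. ∎

For $\ell=2$ the construction has $\psi(Y)=s^2b\to(\sqrt2-1)^2$ as $v\to\infty$. The constant in Lemma 5 is therefore optimal.

### 3.1 Proof of Theorem 4(a)

Let $Y$ be stationary, with $\psi(Y)>0$ and $H_Y\ge0$ on the tangent space. We show that $n<c^2$. Put $J=\{j:q_j>0\}$, $c_1=|J|\ge1$ and $c_2=c-c_1$.

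**Step 1: every row has a positive entry.** If row $i$ is zero and $j\in J$, then $e_ie_j^\top$ is tangent and $H_Y(e_ie_j^\top)=-q_j<0$. So no row is zero.

Suppose a row $y^\top$ satisfies $y\le0$ and $y_j<0$. Stationarity gives $\Lambda y=y$, so $By=0$. Since $B\ge0$, column $j$ of $B$ vanishes, and by symmetry so does row $j$:
$$
P_l^\top Q_j=P_j^\top Q_l=0\quad\text{for all }l .
$$
A row $z^\top$ with $z_j>0$ would therefore be nonnegative. It would satisfy $\Lambda z=0$, hence $y^\top z=y^\top\Lambda z=0$. This contradicts $y^\top z\le y_jz_j<0$. Thus $Y_j\le0$.

Take any $l\ne j$. From $P_l^\top Q_j=0$ and $Y_l^\top Y_j=0$ we get $Q_l^\top Q_j=0$, so $Y_j$ and $Y_l$ have disjoint supports. Replace these columns by
$$
Y_j\cos\theta+Y_l\sin\theta\qquad\text{and}\qquad Y_l\cos\theta-Y_j\sin\theta .
$$
For small $\theta>0$, their contribution to $\psi$ changes from $1+q_l$ to $\cos^2\theta+q_l$. The initial velocity of this curve has $H_Y=-1$, a contradiction.

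**Step 2: two types of rows.** For $l\notin J$ we have $Y_l=P_l$ and $\Lambda e_l=0$. Hence row $l$ of $B$ vanishes, that is, $P_l^\top Q=0$. By orthogonality, $P_l^\top P_j=0$ for $j\ne l$. So each row is of exactly one of two types:

- it vanishes outside $J$ and has a positive entry in $J$;
- it has a single nonzero entry, which is positive and lies outside $J$.

Let $n_1$ and $n_2$ count the rows of the two types.

**Step 3: $n_1\le c_1(c_1+1)/2$.** This is a dimension count in the spirit of Barvinok (1995) and Pataki (1998). For each row $i$ of the first type choose $j(i)\in J$ with $Y_{i,j(i)}>0$. For $0\ne x\in\mathbb R^{n_1}$ put $\Delta=\sum_ix_ie_ie_{j(i)}^\top$. Then
$$H_Y(\Delta)=-\sum_ix_i^2q_{j(i)}<0,$$
so $\Delta$ is not tangent. Thus $x\mapsto Y^\top\Delta+\Delta^\top Y$ is an injective linear map into the symmetric matrices supported on $J\times J$.

**Step 4: $n_2<3c_1c_2$ if $c_2\ge1$.** Let row $i$ be of the second type, with nonzero entry $Y_{il}=\sqrt x$. For $j\in J$ put
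$$
\theta=\frac{\sqrt x}{2-x},\qquad w=e_i-\theta(Y_l-\sqrt x\,e_i),\qquad \Delta=we_j^\top-\theta Y_je_l^\top .
$$
Since $Y^\top w=\theta e_l$, the matrix $\Delta$ is tangent. It is supported on zero entries of $Y$, and $\Lambda e_l=0$. Therefore
$$
0\le H_Y(\Delta)=\theta^2(1-x)+\theta^2(1-q_j)-q_j\big(1+\theta^2(1-x)\big)=\frac{x-2q_j}{2-x}.
$$
Choose $j$ with the largest $q_j$. By Lemma 5,
$$x\ge\frac{2\psi(Y)}{c_1}>\frac{2(\sqrt2-1)^2}{c_1}>\frac1{3c_1}.$$
The values $x$ sum to $c_2$ over the rows of the second type, which proves the claim.

If $c_2=0$, then $n\le c(c+1)/2<c^2$. Otherwise
$$
n<\frac{c_1(c_1+1)}2+3c_1c_2=c^2-\Big[\Big(c_2-\frac{c_1}2\Big)^2+\frac{c_1(c_1-2)}4\Big].
$$
The bracket is nonnegative for $c_1\ge2$, and it equals $c_2(c_2-1)\ge0$ for $c_1=1$. ∎

### 3.2 Proof of Theorem 4(b) and (c)

Part (b) follows from Lemmas 3 and 6.

For (c), take $Y$ from Lemma 6 with $\ell=4$, and let $m\ge1$ be an integer with $8m\le a-2$. Let $Y'\ge0$ have orthonormal columns and no zero row, with each column constant on a support of size at most $m$. We claim that $Z=\operatorname{diag}(Y,Y')$ is a local minimizer.

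The point $Z$ is stationary with multiplier $\operatorname{diag}(\Lambda,0)$. For $\Delta=\begin{pmatrix}\Delta_1&\Delta_2\\ \Delta_3&\Delta_4\end{pmatrix}$ we have
$$
H_Z(\Delta)\ge H_Y(\Delta_1)+\|\Delta_2^-\|^2+\|\Delta_3^-\|^2-s\|\Delta_3\|^2. \tag{4}
$$
If $Z+\Delta$ has orthonormal columns, then
$$
(Y+\Delta_1)^\top(Y+\Delta_1)+\Delta_3^\top\Delta_3=I,\qquad (Y+\Delta_1)^\top\Delta_2+\Delta_3^\top(Y'+\Delta_4)=0 .
$$
Suppose that a sequence of such $\Delta\to0$ has $H_Z(\Delta)<0$. Normalize $(\Delta_1,\Delta_2,\Delta_3)$ and pass to a limit. This gives a nonzero triple for which $\Delta_1$ is tangent at $Y$, $Y^\top\Delta_2+\Delta_3^\top Y'=0$, and the right side of (4) is nonpositive. We show that no such triple exists.

Fix a column of $Y'$, with support of size $m'\le m$. Let $x$ be the corresponding column of $\Delta_2$, and let $S$ consist of the corresponding $m'$ rows of $\Delta_3$. Put
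$$g=S^\top\mathbf 1/\sqrt{m'}=-Y^\top x,\qquad \omega=\|x^-\|^2+\|S^-\|^2 .$$
Note that $\|g^-\|\le\|S^-\|$. With $\Pi=\mathbf 1\mathbf 1^\top/v$ and $1+\theta=2\sqrt{a/(a-1)}$, we have $A/\sqrt{a-1}=Y(I+\theta\Pi)$, a matrix of spectral norm $1+\theta$. Hence
$$
g=-\frac{A^\top x}{\sqrt{a-1}}-\theta\Pi g\le\frac{A^\top x^-}{\sqrt{a-1}}+\theta\Pi g^-,
$$
and so $\|g^+\|\le(1+\theta)\|x^-\|+\theta\|S^-\|$.

Each column of $S$ satisfies $\|S_j^+\|\le\mathbf 1^\top S_j^+\le\sqrt m\,(g_j^++\|S_j^-\|)$. It follows that $\|S^+\|^2\le2m(1+\theta)^2\omega$, and therefore
$$
s\|S\|^2\le\Big(\frac1a+\frac{8m}{a-1}\Big)\omega .
$$
The coefficient is less than one. So this column contributes a positive amount $\omega-s\|S\|^2$ to (4) unless $\omega=0$. If $\omega=0$, then $S=0$, $x\ge0$ and $(Y\mathbf 1)^\top x=0$, so $x=0$. Summing over the columns of $Y'$ and using Lemma 6, we see that the right side of (4) is positive for every nonzero triple. This proves the claim.

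It remains to match the dimensions. For $v=12t+1$ we have $a=4t$ and $b-v=(t-1)(12t+1)$. This equals $244$ at $t=5$ and increases by $24t+1$ from $t$ to $t+1$. Choose the largest $t$ with $b-v\le n-c$. Then $t\ge5$ and
$$0\le(n-b)-(c-v)\le24t .$$
Also $(v-13)^2\le12(b-v)<12n\le(c-157)^2$, so $c-v\ge144$. The choice $m=\lfloor(2t-1)/4\rfloor$ satisfies $8m\le a-2$ and $m-1\ge t/6$. Hence $c-v\le n-b\le m(c-v)$, and a suitable $Y'$ of size $(n-b)\times(c-v)$ exists. ∎

## 4 Description of the Inexact ALM Method

Li, Sun and Zhang (2024) rewrite (1) in the variables $T=(W,U,V,Y,F,\widehat Y)$, where $F$ lies in the box $\mathcal B=[0,1]^{n\times c}$ and $\widehat Y\in\mathrm{St}$. The problem becomes $\min f(T)$ subject to $h(T)=0$, with
$$
\begin{aligned}
f(T)&=\operatorname{Tr}(Y^\top LY)+\alpha\|U\|_{2,1}+\beta\|V\|_{2,1}+\gamma\|W\|^2,\\
h(T)&=(R_1,R_2,R_3,R_4)=(Y-X^\top W-U,\ V-W,\ Y-F,\ \widehat Y-Y).
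\end{aligned}
$$
The augmented Lagrangian at iteration $k$ is
$$\mathcal L_k(T)=f(T)+\langle\bar\lambda^k,h(T)\rangle+\tfrac{\rho^k}2\|h(T)\|^2,$$
extended by $+\infty$ when $F\notin\mathcal B$ or $\widehat Y\notin\mathrm{St}$.

A *sweep* of PAM updates $W,U,V,Y,F,\widehat Y$ in this order. Each block minimizes $\mathcal L_k$ plus $C_i/2$ times the squared distance to its previous value. The weights $C_i$ lie in a fixed interval $[\underline C,\overline C]\subset(0,\infty)$.

> **Algorithm 1** (Li, Sun and Zhang, 2024). Choose $T^0$ with $F^0\in\mathcal B$ and $\widehat Y^0\in\mathrm{St}$. Choose $\rho^1>0$, $r>1$, $\tau\in[0,1)$, positive tolerances $\epsilon_k\to0$, a bounded box $\Omega$, and $\bar\lambda^1$. For $k=1,2,\dots$:
>
> **Step 1.** Starting from $T^{k-1}$, perform one or more sweeps, until the result $T^k$ has a subgradient $\Theta^k\in\partial\mathcal L_k(T^k)$ with $\|\Theta^k\|_\infty\le\epsilon_k$.
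>
> **Step 2.** Let $\bar\lambda^{k+1}$ be the projection of $\lambda^{k+1}=\bar\lambda^k+\rho^kh(T^k)$ onto $\Omega$.
>
> **Step 3.** Set $\rho^{k+1}=\rho^k$ if $\|R_i^k\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for all $i$. Otherwise set $\rho^{k+1}=r\rho^k$.

A sweep $T\to T'$ satisfies
$$
\mathcal L_k(T')+\tfrac12\underline C\|T'-T\|^2\le\mathcal L_k(T). \tag{5}
$$
For fixed $k$, the function $\mathcal L_k$ is bounded below, and the block optimality conditions supply a subgradient of size $O(\|T'-T\|)$. So Step 1 terminates (Li, Sun and Zhang, 2024, Section 4).

We also consider one optional addition.

> **Trial step of radius $\delta>0$.** Before Step 1, draw $Z$ uniformly from $\{Z\in\mathrm{St}:\|Z-\widehat Y^{k-1}\|\le\delta\}$. With $Y_Z=(Z+Z^+)/2$, form
> $$T_Z=(W^{k-1},\ Y_Z-X^\top W^{k-1},\ W^{k-1},\ Y_Z,\ Z^+,\ Z).$$
> If $\mathcal L_k(T_Z)<\mathcal L_k(T^{k-1})$, start the sweeps from $T_Z$.

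Note that $\frac12\|h(T_Z)\|^2=\frac14\psi(Z)$.

The *states* of iteration $k$ are $T^{k-1}$, an accepted trial point, and the results of the sweeps. The function $\mathcal L_k$ is nonincreasing along them. Define
$$
\mathcal E_k(T)=f(T)/\rho^k+\tfrac12\|h(T)\|^2,\qquad E^k=\mathcal E_k(T^k),\qquad E^0=\mathcal E_1(T^0).
$$

The next two lemmas hold with or without trial steps. In both, the data and all parameters other than $\rho^1$ are fixed. The constants are uniform over $T^0$ in a bounded set and over $\rho^1\ge\rho_0$, for any fixed $\rho_0>0$.

**Lemma 7.** *The sequence $E^k$ converges. There is a constant $M$ such that, whenever $T$ is a state of iteration $k$ and $T'$ is a later state of iteration $k'\ge k$,*
$$
\mathcal E_k(T)\le M,\qquad \mathcal E_{k'}(T')\le\mathcal E_k(T)+M/\rho^1 .
$$

**Proof.** The multipliers $\bar\lambda^k$ are bounded, so for some constant $M_1$,
$$
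|\mathcal L_k(T)/\rho^k-\mathcal E_k(T)|\le M_1\|h(T)\|_\infty/\rho^k. \tag{6}
$$
Put $a_k=\|h(T^k)\|_\infty$ and $A_N=\max_{0\le k\le N}a_k$. Since $f\ge0$ and $\rho^k$ is nondecreasing,
$$
E^k\le E^{k-1}+\eta_k,\qquad \eta_k=M_1(a_k+a_{k-1})/\rho^k .
$$
If $\rho^p=\dots=\rho^q$ with $q\le N$, then $a_k\le\tau a_{k-1}$ for $p\le k<q$. Hence $\sum_{k=p}^qa_k\le A_N/(1-\tau)$. The distinct penalty values grow geometrically, so $\sum_{k\le N}\eta_k\le M_2A_N/\rho^1$ for a constant $M_2$.

Consequently $\frac12A_N^2\le E^0+M_2A_N/\rho^1$. Thus $A_N$ is uniformly bounded, $\sum_k\eta_k=O(1/\rho^1)$, and $E^k$ is bounded and convergent.

For any state $T$ of iteration $k$, combine $\mathcal L_k(T)\le\mathcal L_k(T^{k-1})$ with (6) and $\|h(T)\|_\infty^2\le2\mathcal E_k(T)$. This bounds $\mathcal E_k(T)$ uniformly. By (6) again, $\mathcal E_k$ increases by at most $O(1/\rho^1)$ between any two states of one iteration. Adding $\sum_k\eta_k$ for the iterations in between proves the last claim. ∎

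**Lemma 8.** *A sweep $T\to T'$ with penalty $\rho=\rho^k$ satisfies $\|T'\|=O(1+\|T\|)$ and*
$$
Y'=\tfrac13(Y+F+\widehat Y)+O(\rho^{-1/2}),\qquad R_1'=Y'-Y+O(\rho^{-1/2}),\qquad R_2'=O(\rho^{-1/2}).
$$
*Moreover, $F'$ and $\widehat Y'$ are projections onto $\mathcal B$ and $\mathrm{St}$ of matrices of the form $Y'+O(1/\rho)$.*

**Proof.** By Lemma 7, the matrices $Y,Y'$ are bounded, and $\mathcal L_k=O(\rho)$ at $T$ and $T'$. So (5) gives $\|T'-T\|=O(\sqrt\rho)$. The subgradients of a norm are bounded. Hence the optimality conditions for $U'$ and $V'$, divided by $\rho$, give
$$
X^\top W'+U'=Y+O(\rho^{-1/2}),\qquad V'-W'=O(\rho^{-1/2}).
$$
The condition for $Y'$ gives $3Y'=X^\top W'+U'+F+\widehat Y+O(1/\rho)$. The three estimates follow.

The last two blocks are projections of $(\rho Y'+\bar\lambda_3+C_5F)/(\rho+C_5)$ and $(\rho Y'-\bar\lambda_4+C_6\widehat Y)/(\rho+C_6)$. Finally,
$$
\Big(I+XX^\top+\tfrac{2\gamma+C_1}\rho I\Big)W'=X(Y-U)+V+\tfrac1\rho(X\bar\lambda_1+\bar\lambda_2+C_1W).
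$$
So $W'$ is $O(1+\|T\|)$, and hence so are $U'$ and $V'$. ∎

## 5 Convergence Analysis

We first describe all possible limit points. We then treat arbitrary and random starts.

**Theorem 9.** *With or without trial steps, the sequence $T^k$ is bounded. Let $T^*$ be a limit point.*

*(a) Either $h(T^*)=0$, or $\widehat Y^*$ is stationary for $\psi$ and*
$$
\tfrac12\|h(T^*)\|^2=\tfrac14\psi(\widehat Y^*)>\tfrac14(\sqrt2-1)^2>0.042 .
$$

*(b) If $h(T^*)=0$ and $Y^*$ has no zero row, then $T^*$ is a KKT point.*

**Proof.** Drop the index on $T^k$ and write $\lambda^{k+1}=(\lambda_1,\dots,\lambda_4)$. The stopping test says that, up to errors tending to zero,
$$
\begin{gathered}
2\gamma W=X\lambda_1+\lambda_2,\qquad \lambda_1\in\alpha\,\partial\|U\|_{2,1},\qquad -\lambda_2\in\beta\,\partial\|V\|_{2,1},\\
2LY+\lambda_1+\lambda_3=\lambda_4,\qquad \lambda_3\in N_{\mathcal B}(F),\qquad \lambda_4\in N_{\mathrm{St}}(\widehat Y).
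\end{gathered}\tag{7}
$$
Here $N_{\mathcal B}$ is the normal cone of the box. A KKT point is a feasible point at which (7) holds exactly for some multiplier.

By (7), $\lambda_1$, $\lambda_2$ and $W$ are bounded. By Lemma 7, $h$ is bounded, hence so is $T^k$. Then $\lambda_3-\lambda_4$ is bounded as well. Since $R_3+R_4=\widehat Y-F$, we obtain
$$
R_1,\ R_2,\ R_3-R_4=O(1/\rho^k),\qquad \lambda_3,\ \lambda_4=\tfrac{\rho^k}2(\widehat Y-F)+O(1). \tag{8}
$$

(a) If $\rho^k$ is bounded, Step 3 forces $h(T^k)\to0$. Otherwise, divide the last two relations of (7) by $\rho^k$ and pass to the limit. This shows that $\widehat Y^*-F^*$ lies in both $N_{\mathcal B}(F^*)$ and $N_{\mathrm{St}}(\widehat Y^*)$.

The first inclusion says that $F^*$ is the projection of $\widehat Y^*$ onto $\mathcal B$, which is $(\widehat Y^*)^+$. The second then says that $\widehat Y^*$ is stationary. By (8), $R_1^*=R_2^*=0$ and $R_3^*=R_4^*=-\frac12(\widehat Y^*)^-$. Now apply Lemma 5.

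(b) The relations (7) are closed under limits, so it suffices to bound the multipliers along the convergent subsequence. Put $\zeta=\|\widehat Y-F\|\to0$, and note that $\|\widehat Y^-\|\le\zeta$.

We use a local error bound (compare Qian et al., 2024). Orthogonality gives $\sum_i\widehat Y_{ij}^+\widehat Y_{il}^+=O(\zeta)$ for $j\ne l$. Each row of $Y^*$ has a positive entry, so all entries of $\widehat Y$ outside the support of $Y^*$ are $O(\zeta)$. Setting them to zero and normalizing the columns gives $Z\in\mathrm{St}\cap\mathcal B$ with $\|Z-\widehat Y\|=O(\zeta)$.

The normal component of $Z-\widehat Y$ at $\widehat Y$ is $O(\zeta^2)$. So (7) and (8) give
$$
\tfrac12\rho^k\zeta^2=\langle\lambda_3,Z-F\rangle-\langle\lambda_4,Z-\widehat Y\rangle+O(\zeta)\le O(\zeta+\rho^k\zeta^3).
$$
Thus $\rho^k\zeta=O(1)$, and (8) bounds the multipliers. ∎

The hypothesis in (b) says that every sample receives a label. At feasible points with a zero row, even the Abadie constraint qualification fails (Jiang et al., 2023).

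### 5.1 Arbitrary Starting Points

**Theorem 10.**

*(a) Let $n\ge c^2$. For all data, parameters and starting points, and every $\delta>0$, Algorithm 1 with trial steps of radius $\delta$ satisfies $h(T^k)\to0$ almost surely.*

*(b) Let $(n,c)$ be as in Theorem 4(b). Fix any data and any parameters other than $\rho^1$. There is a nonempty relatively open set of starting points from which, for all sufficiently large $\rho^1$, Algorithm 1 has no feasible limit point. This remains true with trial steps of sufficiently small radius.*

**Proof.** (a) Fix a countable base of nonempty open subsets of $\mathrm{St}$. By the conditional Borel–Cantelli lemma, almost surely every base set that is contained in infinitely many of the sampling balls also receives infinitely many draws. We work on this event.

If $\rho^k$ is bounded, we are done. So assume $\rho^k\to\infty$, and suppose that $E^\infty=\lim E^k>0$. By Theorem 9, a limit point satisfies $\frac14\psi(\widehat Y^*)=E^\infty$. By Theorem 4(a), there are $\eta>0$ and a base set $O$ within distance $\delta/2$ of $\widehat Y^*$ on which $\frac14\psi\le E^\infty-\eta$.

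The set $O$ lies in infinitely many sampling balls. Hence, for infinitely many $k$,
$$
\mathcal L_k(T^k)/\rho^k\le\mathcal L_k(T_Z)/\rho^k\le E^\infty-\eta+o(1).
$$
By (6), the left side tends to $E^\infty$, a contradiction. So $E^\infty=0$.

(b) Let $Z$ be the strict spurious minimizer of Lemma 6. On triples $S=(Y,F,\widehat Y)$ with $F\in\mathcal B$ and $\widehat Y\in\mathrm{St}$, consider
$$
\Psi(S)=\tfrac12\|Y-F\|^2+\tfrac12\|\widehat Y-Y\|^2=\big\|Y-\tfrac12(F+\widehat Y)\big\|^2+\tfrac14\|\widehat Y-F\|^2 .
$$
The triple $S^*=(Y_Z,Z^+,Z)$ is the unique minimizer of $\Psi$ in a closed ball of some radius $\delta_1$ around it. Its value is $\Psi^*=\frac14\psi(Z)>0$.

We have $Y_Z=Z(I-\Lambda/2)$ with $I-\Lambda/2\succ0$, so $\operatorname{pol}(Y_Z)=Z$. The projection of $Y_Z$ onto $\mathcal B$ is $Z^+$. By Lemma 8 and (2), there is $0<\delta_2<\delta_1$ such that, for large $\rho^1$, a sweep maps triples within $\delta_2$ of $S^*$ to triples within $\delta_1$. A trial step does the same if $\delta_2$ and $\delta$ are small.

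By compactness, there is $\eta>0$ such that $\Psi\ge\Psi^*+3\eta$ on the shell $\delta_2\le\|S-S^*\|\le\delta_1$. Take $T^0$ so close to $(0,Y_Z,0,Y_Z,Z^+,Z)$ that its triple is within $\delta_2$ of $S^*$ and $\frac12\|h(T^0)\|^2<\Psi^*+\eta$.

For large $\rho^1$, Lemma 7 gives $\Psi\le\Psi^*+2\eta$ at every state. No state lies in the shell, so by induction all triples stay within $\delta_2$ of $S^*$. Thus $\frac12\|h(T^k)\|^2\ge\Psi^*$ for all $k$. ∎

Part (b), for instance with $(n,c)=(20,16)$, disproves the unconditional convergence statement discussed in Section 1. Part (a) covers four of the six benchmarks used by Li, Sun and Zhang (2024): lung, TOX-171, Isolet and COIL20.

### 5.2 Random Starting Points

We now remove the trial steps. Given $Y_0\in\mathrm{St}$, initialize
$$
Y^0=\widehat Y^0=U^0=Y_0,\qquad F^0=Y_0^+,\qquad W^0=V^0=0. \tag{9}
$$

**Theorem 11.** *There is an absolute constant $K$ with the following property. For all $n\ge c\ge2$ there is a set $\mathcal G\subset\mathrm{St}$, depending only on $(n,c)$, whose uniform probability is at least $1-2\exp(-n/c^K)$. For any data and any parameters other than $\rho^1$, there is $\bar\rho$ such that Algorithm 1, started from (9) with $Y_0\in\mathcal G$ and $\rho^1\ge\bar\rho$, satisfies $h(T^k)\to0$. Every limit point without a zero row in $Y$ is then a KKT point.*

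By Lemma 8, sweeps with a large penalty follow the averaged projection iteration
$$
Y_{t+1}=\mathcal A(Y_t),\qquad \mathcal A(Y)=\tfrac13\big(Y+Y^++\operatorname{pol}(Y)\big).
$$
In this subsection the subscript $t$ denotes time. We show that the iteration drives
$$
\Phi(Y)=\tfrac12\|Y^-\|^2+\tfrac12\operatorname{dist}(Y,\mathrm{St})^2
$$
below the level in Theorem 9(a). Lemma 12 does this for infinitely many rows, and Lemma 13 transfers it to finite $n$. Passing to infinitely many particles is familiar from neural network training (Chizat and Bach, 2018), and the transfer is a standard coupling (Sznitman, 1991). All implied constants in these two lemmas are absolute.

**Lemma 12.** *Let $y_0\sim\mathcal N(0,I_c)$, and define*
$$
G_t=\mathbb E\,y_ty_t^\top,\qquad y_{t+1}=\tfrac13\big(y_t+y_t^++G_t^{-1/2}y_t\big).
$$
*Let $\sigma_t$ be the least eigenvalue of $G_t^{1/2}$, and put*
$$m_t=\tfrac13(2+1/\sigma_t),\qquad \varphi_t=\tfrac12\mathbb E\|y_t^-\|^2+\tfrac12\|G_t^{1/2}-I\|^2 .$$
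*Then $\sigma_t\ge1/2$ and $m_t\ge1$ for all $t$. There is $t_*=O(c\log c)$ such that $\varphi_{t_*}\le1/100$ and $\prod_{t\le t_*}m_t\le c^{O(1)}$.*

**Proof.** The coordinates of $y_t$ are exchangeable. So $G_t^{1/2}$ has one eigenvalue $u_t$ on $\mathbf 1^\perp$ and one eigenvalue $w_t$ on $\mathbf 1$. Drop the index $t$, use primes for time $t+1$, and let $\bar y$ be the mean of the coordinates $y^{(1)},\dots,y^{(c)}$. Then
$$u=\|y^{(1)}-y^{(2)}\|_{L^2}/\sqrt2,\qquad w=\sqrt c\,\|\bar y\|_{L^2},$$
and the recursion reads
$$
y'=\tfrac13\big((1+1/u)y+y^+\big)-b\,\bar y\,\mathbf 1,\qquad b=\tfrac13(1/u-1/w). \tag{10}
$$
Set
$$
\mu=\tfrac13(2+1/u),\qquad \nu=\mu-b/c=\tfrac13\big(2+\tfrac1c\operatorname{Tr}G^{-1/2}\big),\qquad \pi=\max\big\{1,\tfrac13(2+1/w)\big\}.
$$

*Step 1: the eigenvalues stay away from zero.* By (10), differences of coordinates are multiplied by at least $\frac13(1+1/u)$. So $u'\ge(u+1)/3$, and $u_t\ge1/2$ by induction.

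Also $\bar y'\ge\frac13((1+1/w)\bar y+\bar y^+)$. Put $x=\sqrt c\,\|\bar y^+\|_{L^2}$ and $\theta=\|\bar y^-\|_{L^2}/\|\bar y^+\|_{L^2}$, so that $w=x\sqrt{1+\theta^2}$. Taking positive and negative parts gives
$$
x'\ge\tfrac13\big(2x+(1+\theta^2)^{-1/2}\big),\qquad \theta'\le\frac{w+1}{2w+1}\,\theta .
$$
Since $x_0=1/\sqrt2$ and $\theta_0=1$, induction gives $w_t\ge x_t\ge1/\sqrt2$ and $\theta_t^2\le2^{-t}$. In particular, the recursion is well defined and $\sigma_t\ge1/2$.

It follows that $(1-x_{t+1})^+\le\frac23(1-x_t)^++2^{-t}/6$, so $\sum_t(1-x_t)^+<2$. Since $\pi_t-1\le\frac{\sqrt2}3(1-x_t)^+$,
$$
\sum_t(\pi_t-1)\le1,\qquad 0\le\pi_t-1\le\tfrac12. \tag{11}
$$

*Step 2: the violation is controlled by $\nu-1$.* By convexity of the squared norm,
$$\operatorname{Tr}G'\le\tfrac13\big(2\operatorname{Tr}G-\mathbb E\|y^-\|^2+c\big).$$
Hence $\operatorname{Tr}G_t\le c$ for all $t$, and $\mathbb E\|y_t^-\|^2\le3(c-\operatorname{Tr}G_{t+1})$.

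Apply $2(1/\sigma-1)\ge(1-\sigma^2)+(1-\sigma)^2$ to the eigenvalues of $G^{1/2}$ and sum:
$$
6c(\nu-1)\ge(c-\operatorname{Tr}G)+\|G^{1/2}-I\|^2 .
$$
Therefore $1\le\nu_t\le m_t\le4/3$, and
$$
\varphi_t\le3c(\nu_t-1)+9c(\nu_{t+1}-1). \tag{12}
$$

*Step 3: the lead of the largest coordinate grows at rate nearly $\nu$.* Let $z_1\ge z_2$ be the two largest coordinates of $y$. Put $g=z_1-z_2^+=\min(z_1,z_1-z_2)$ if $\bar y\ge0$, and $g=0$ otherwise. The recursion preserves the order of the coordinates and the property $\bar y\ge0$.

Suppose $\bar y\ge0$. By (10), $z_1'-z_2'\ge\mu g$ and $z_1'=\mu z_1-b\bar y$. There are two cases.

- If $b>0$, use $z_1=g+z_2^+$, $\bar y\le z_2^++g/c$ and $b<\mu$. These give $z_1'\ge\nu g$. Since $\nu<\mu$, we get $g'\ge\nu g$.
- If $b\le0$, then $g'\ge\mu g$. In this case $\nu-\mu=|b|/c\le|b|(1-1/c)=\frac13(2+1/w)-\nu\le\pi-1$.

In both cases $g'\ge\nu(2-\pi)g\ge\nu e^{-2(\pi-1)}g$, and this is trivial when $\bar y<0$. By (11),
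$$
g_t\ge e^{-2}g_0\prod_{s<t}\nu_s .
$$

On the other hand, $\mathbb Eg_t^2\le\operatorname{Tr}G_t\le c$. We have $\mathbb P(\bar y_0\ge c^{-1/2})>0.15$. By a union bound, the probability that two coordinates of $y_0$ are within $1/(5c^2)$ of each other is below $0.06$. So $g_0\ge1/(5c^2)$ with probability at least $0.09$. We conclude that
$$
\prod_{t\ge0}\nu_t\le c^{O(1)}. \tag{13}
$$

*Step 4: conclusion.* By (13) and $1\le\nu_t\le4/3$, we have $\sum_t(\nu_t-1)=O(\log c)$. By (12), $\sum_t\varphi_t=O(c\log c)$, which gives $t_*$. Finally, $\mu\le\nu/(1-1/c)$, so $m_t\le\pi_t\nu_t(1+2/c)$. The product bound follows from (11) and (13). ∎

**Lemma 13.** *Let $Y_0$ be uniform on $\mathrm{St}$. With probability at least $1-2\exp(-n/c^K)$, the matrices $Y_0,\dots,Y_{t_*+1}$ have all singular values at least $1/4$, and $\Phi(Y_{t_*})\le1/25$.*

**Proof.** Take $n$ independent copies of the process $(y_t)$, and let $Z_t$ have these copies, divided by $\sqrt n$, as its rows. Then
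$$Z_{t+1}=\tfrac13\big(Z_t+Z_t^++Z_tG_t^{-1/2}\big).$$
Since $Z_0$ is Gaussian, we may take $Y_0=\operatorname{pol}(Z_0)$.

We have $\|y_{t+1}\|\le m_t\|y_t\|$, so $\|y_t\|\le c^{O(1)}\|y_0\|$ for $t\le t_*+1$. The entries of $y_ty_t^\top$ and the variables $\|y_t^-\|^2$ therefore have subexponential norms $c^{O(1)}$.

Let $0<\varepsilon\le1/(100c)$. By Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound, outside an event of probability $c^{O(1)}\exp(-n\varepsilon^2/c^{O(1)})$,
$$
\|Z_t^\top Z_t-G_t\|\le\varepsilon,\qquad \big|\|Z_t^-\|^2-\mathbb E\|y_t^-\|^2\big|\le\varepsilon\qquad(t\le t_*+1). \tag{14}
$$

Assume (14). The singular values of $Z_t$ are at least $\sigma_t-2\varepsilon$. The maps $G\mapsto G^{\pm1/2}$ are Lipschitz in the Frobenius norm on $\{G\succeq I/16\}$, with absolute constants. Hence
$$\|\mathcal A(Z_t)-Z_{t+1}\|=O(\sqrt c\,\varepsilon),\qquad \Phi(Z_{t_*})\le1/100+O(\varepsilon).$$
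Put $D_t=\|Y_t-Z_t\|$, so $D_0\le\varepsilon$. As long as $D_t\le1/(100c)$, both matrices have singular values at least $\sigma_t-3/(100c)\ge1/4$, and (2) gives
$$
D_{t+1}\le m_t(1+1/c)D_t+O(\sqrt c\,\varepsilon).
$$
By Lemma 12, iterating this bound gives $D_t\le c^{O(1)}\varepsilon$, with an exponent independent of $\varepsilon$. Choose $\varepsilon=c^{-K_1}$ for a large absolute constant $K_1$. Then the induction continues up to $t_*+1$, and $\Phi(Z_{t_*})\le1/50$. Since $\sqrt\Phi$ is $1$-Lipschitz, $\Phi(Y_{t_*})\le1/25$.

The stated form of the probability follows from $\min(1,Ae^{-x})\le2e^{-x/\log_2A}$ for $A\ge2$. ∎

**Proof of Theorem 11.** Let $\mathcal G$ be the set of $Y_0$ satisfying the conclusion of Lemma 13. Number the sweeps consecutively across the outer iterations. All entries of $Y_t$ are at most $1$, so the projection of $Y_t$ onto $\mathcal B$ is $Y_t^+$.

Let $\rho^1\to\infty$. By Lemma 8, (2) and induction, the triple $(Y,F,\widehat Y)$ after $t\le t_*+1$ sweeps tends to $(Y_t,Y_t^+,\operatorname{pol}(Y_t))$, uniformly on $\mathcal G$. By Lemma 8 these finitely many states are uniformly bounded, so $f/\rho^k\to0$ at them.

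Write $Y=Y_{t_*}$ and $Y'=Y_{t_*+1}$. The value of $\mathcal E_k$ after sweep $t_*+1$ tends uniformly to
$$
\tfrac12\|Y'-Y\|^2+\Phi(Y')\le\tfrac12\big(\|Y'-Y\|^2+\|Y'-Y^+\|^2+\|Y'-\operatorname{pol}(Y)\|^2\big)\le\Phi(Y)\le0.04 .
$$
The second inequality holds because $Y'$ minimizes the sum of the three squares.

By Lemma 7, for large $\rho^1$ every later state has $\frac12\|h\|^2\le0.042$. Theorem 9(a) shows that every limit point is feasible. The sequence is bounded, so $h(T^k)\to0$. The last statement is Theorem 9(b). ∎

## 6 Conclusion

For large $c$, the largest sample size at which the violation of the nonnegative orthogonal constraint has a spurious local minimizer lies between $(1/12-o(1))c^2$ and $c^2$. Below this threshold, the ALM of Li, Sun and Zhang can fail to produce a labeling on any data set of a suitable size. Above it, small random trial steps ensure feasibility from every start. With polynomially many samples and a large initial penalty, a random start alone suffices.

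We have not determined the constant in the threshold. The exponent $K$ given by our proof is large, and we do not know whether Theorem 11 holds for $n$ of order $c^2$ or for every initial penalty. The results concern feasibility and stationarity, and they make no claim about the statistical quality of the selected features.

## References

R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.*, 18, 2008.

T. Banica, I. Nechita and K. Życzkowski. Almost Hadamard matrices: general theory and examples. *Open Syst. Inf. Dyn.*, 19, 2012.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13, 1995.

D. Cai, C. Zhang and X. He. Unsupervised feature selection for multi-cluster data. *KDD*, 2010.

T. Carson, D. G. Mixon, S. Villar and R. Ward. Manifold optimization for k-means clustering. *SampTA*, 2017.

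W. Chen, H. Ji and Y. You. An augmented Lagrangian method for $\ell_1$-regularized optimization problems with orthogonality constraints. *SIAM J. Sci. Comput.*, 38, 2016.

X. Chen, Y. He and Z. Zhang. Tight error bounds for the sign-constrained Stiefel manifold. arXiv:2210.05164, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

H. Hanani. The existence and construction of balanced incomplete block designs. *Ann. Math. Statist.*, 32, 1961.

B. Jiang, X. Meng, Z. Wen and X. Chen. An exact penalty approach for optimization with nonnegative orthogonality constraints. *Math. Program.*, 198, 2023.

A. S. Lewis, D. R. Luke and J. Malick. Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.*, 9, 2009.

Y. Li, D. Sun and L. Zhang. Unsupervised feature selection via nonnegative orthogonal constrained regularized minimization. arXiv:2403.16966, 2024. Journal version: *J. Mach. Learn. Res.*, 27(39):1–44, 2026.

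Z. Li, Y. Yang, J. Liu, X. Zhou and H. Lu. Unsupervised feature selection using nonnegative spectral analysis. *AAAI*, 2012.

Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. *Math. Program.*, 135, 2012.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

F. Pompili, N. Gillis, P.-A. Absil and F. Glineur. Two algorithms for orthogonal nonnegative matrix factorization with application to clustering. *Neurocomputing*, 141, 2014.

Y. Qian, S. Pan and L. Xiao. Error bound and exact penalty method for optimization problems with nonnegative orthogonal constraint. *IMA J. Numer. Anal.*, 44, 2024.

A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

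L. Wang, X. Liu and X. Chen. A support-set algorithm for optimization problems with nonnegative and orthogonal constraints. arXiv:2511.03443, 2025.

Z. Wen and W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 142, 2013.

R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.
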